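# Link Prediction in Graphs with Small Local Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph can be predicted by forecasting a few linear features of each node, then fitting an adjacency matrix to them under the sum of a trace norm and an $\ell_1$ norm. We ask how many features per node this takes. For positive semidefinite graphs, the answer is governed by the *local rank* $\rho$, the largest rank of a neighborhood. The loop weights, the total weight and $2\rho+1$ random matrix–vector products give exact recovery with high probability, whatever the rank, the degrees and the coherence. For large graphs, $2\rho-1$ products do not suffice. On a union of $\sqrt n$ cliques, the mixed penalty needs two products, while either of its ingredients alone needs about $\sqrt n$. We also give a stable version for overlapping communities.

## 1 Introduction

A network with $n$ nodes has $n^2$ potential links, usually too many to forecast one by one. Richard, Gaïffas and Vayatis [1] proposed to forecast a shorter vector of linear features by autoregression, and to deduce the next adjacency matrix from a convex program that promotes sparsity and low rank. Their theory allows any linear features, subject to a restricted eigenvalue assumption. Their examples, however, are all *node features*: the degrees $A\mathbf 1$, and products $AV$ with a few test vectors, which they match to the singular vectors of the graph. Each test vector adds $n$ coordinates to the autoregression. How many are needed if they are chosen without knowing the communities?

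For a graph of rank $r$ and maximal degree $k$, earlier work suggests about $\min(r,k)$. The Nyström formula [2] recovers a positive semidefinite matrix from $r$ generic products, and nonnegative sparse recovery [3] needs $2k+1$. Recent work on matrix–vector queries is surveyed in [4]. It includes refined bounds for known sparsity patterns [5], but the pattern alone cannot bring a clique of size $k$ below order $k$. Oymak et al. [6] proved that with Gaussian measurements, mixtures of the two norms obey a lower bound governed by the better one (see also [7]). For a union of equal cliques this bound has order $n\min(r,k)$. Bahmani and Romberg [8] avoid this barrier with nested measurements and a two-stage decoder, in a model with few nonzero rows.

We show that, with suitable node features, the mixed penalty of [1] itself needs far fewer. The relevant quantity is the rank seen from a single node, which can equal one while $r$ and $k$ are both large. We determine the required number of test vectors to within one. The proof combines the isolation argument of [9], maximal-volume bases [10] and the moment curve [3]. The fact that a cone constraint can by itself force uniqueness is known for nonnegative vectors and for positive semidefinite matrices separately [11].

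Section 2 presents the setting and summarizes the results. Section 3 states the recovery guarantees and lower bounds. Section 4 gives the procedure, examples and limitations. All proofs are in the Appendix.

## 2 Recovery of graphs from node features

**Doubly nonnegative graphs.** Let $\mathcal D$ be the cone of symmetric $n\times n$ matrices that are positive semidefinite and entrywise nonnegative. It contains all co-occurrence graphs $A=ZZ^\top$ with $Z\ge0$, such as co-purchase and co-authorship graphs. The diagonal entries are the weights of the loops.

**Local rank.** Let $N(i)=\{j\ne i:A_{ij}\neq0\}$ be the neighborhood of node $i$. The local rank of a symmetric matrix $A$ is
$$\rho(A)=\max_i\ \dim\operatorname{span}\{Ae_j:\ j\in N(i)\}.$$
It is at most the rank and at most the maximal degree. For a disjoint union of cliques with loops, it is at most one.

**Node features.** Given $p$ test vectors, the columns of $V\in\mathbb R^{n\times p}$, set
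$$\omega_V(A)=\big(AV,\ \operatorname{diag}A,\ \mathbf 1^\top A\mathbf 1\big).\tag{1}$$
These are $d=n(p+1)+1$ linear features.

**Notations.** We write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the trace, Frobenius and operator norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The matrix $P_J$ is the projection onto the coordinates in $J$.

### 2.1 Prediction through penalized optimization

Given graphs $A_0,\dots,A_T$ and a linear map $\omega$ into $\mathbb R^d$, the procedure of [1] minimizes
$$J_1(W)+\frac1d\|\omega(B)-W^\top\omega(A_T)\|_2^2+\tau\|B\|_*+\gamma\|B\|_1\tag{2}$$
over $W$ and over $B$ in a convex cone $\mathcal A$. Here $J_1$ is a Lasso criterion for the autoregression matrix $W$.

The basic requirement on $\omega$ is that a perfect forecast of the features of $A=A_{T+1}$ should return $A$. We therefore study the noiseless form of (2):
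$$\min_{B\in\mathcal A}\ \tau\|B\|_*+\gamma\|B\|_1\quad\text{subject to}\quad\omega(B)=\omega(A).\tag{3}$$
In (3), $\mathcal A$ is either $\mathbb R^{n\times n}$ or $\mathbb R_+^{n\times n}$. We say that $A$ is *recovered* if it is the unique solution.

### 2.2 Main result

Fix $\rho\ge1$ and $\delta\in(0,1)$. Let $p^*$ be the least $p$ for which some distribution of $V$ recovers each $A\in\mathcal D$ with $\rho(A)\le\rho$ with probability at least $1-\delta$. We prove that
$$2\rho\ \le\ p^*\ \le\ 2\rho+1 .$$
The upper bound holds for every $n$ and all $\tau,\gamma>0$. The lower bound holds once $n$ is large enough in terms of $\rho$ and $\delta$. The resulting total of $O(n\rho)$ features is optimal up to a constant among all linear features and all decoders.

## 3 Recovery guarantees and lower bounds

The test vectors are monomials in the node index, multiplied by random weights. Let $M=25n^{4\rho+3}$ and $K=\lceil n/\delta\rceil$. Draw $\xi_1,\dots,\xi_n$ independently and uniformly from $\{1,\dots,K\}$, and set
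$$V_{jm}=M^{\xi_j}\,j^{\,m},\qquad 1\le j\le n,\quad 0\le m\le2\rho.\tag{4}$$

**Theorem 1.** *Let $A\in\mathcal D$ satisfy $\rho(A)\le\rho$, and let $V$ be given by (4). With probability at least $1-\delta$, the matrix $A$ is recovered from $\omega_V(A)$, simultaneously for all $\tau,\gamma>0$.*

There is no condition on the rank, the degrees, the coherence or the sizes of the entries. The random weights single out a basis among the columns of $A$, and each node has at most $\rho$ neighbors in this basis. The trace norm controls the entries outside the rows and columns of the basis. The $\ell_1$ norm then faces only $\rho$ unknown links in each row.

**Theorem 2.** *Let $1\le\rho\le n$.*

*(a) Let $V$ have any distribution, with $p\le2\rho-1$. There is $A\in\mathcal D$ with $\rho(A)\le\rho$ for which the probability that some choice of $\tau,\gamma\ge0$ recovers $A$ from $\omega_V(A)$ is at most*
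$$2\exp\Big(-36^{-\rho}\Big\lfloor\frac n{4\rho+2}\Big\rfloor\Big).$$

*(b) Let $\omega$ be any random linear map into $\mathbb R^d$, with $d<n\rho-\binom\rho2$. For every Borel decoder $\psi$, there is $A\in\mathcal D$ with $\rho(A)\le\rho$ and $\mathbb P[\psi(\omega,\omega(A))=A]=0$.*

*(c) For every fixed $V$ with $3p+4\le n$, two distinct matrices in $\mathcal D$ of local rank one have the same features $\omega_V$.*

Part (c) shows that Theorem 1 cannot hold for all graphs with a single $V$. For disjoint communities of rank one, much simpler random features are enough.

**Proposition 1.** *Let $A=\sum_cu_cu_c^\top$, where the $u_c$ are nonzero, nonnegative and have disjoint supports. For Lebesgue-almost every $v\in\mathbb R^n$ and all $\tau,\gamma>0$, the matrix $A$ is recovered from $(A\mathbf 1,\,Av,\,\operatorname{tr}A)$.*

The next theorem shows that the gain requires both norms, some information on the diagonal, and semidefiniteness.

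**Theorem 3.** *Fix any $V$ with $p$ columns, and let $r\ge2$. In (a)–(c), $A$ is the $0/1$ matrix of $r$ cliques of size $k$ with loops, placed by a uniformly random partition of $n=rk$ nodes.*

*(a) If $\tau=0$ and $p\le k-\sqrt{2k+2}$, then $A$ is not recovered from $\omega_V(A)$.*

*(b) If $\gamma=0$, $\mathcal A=\mathbb R^{n\times n}$ and $p\le r-\sqrt{2r+2}$, then $A$ is not recovered from $\omega_V(A)$.*

*(c) Suppose that $\operatorname{diag}A$ is removed from (1) and that $p+1\le k/500$. With probability at least $1-e^{-k/70}$, no choice of $\tau,\gamma\ge0$ recovers $A$.*

*(d) Let $A$ instead consist of $r$ disjoint copies of the complete bipartite graph $K_{k,k}$, placed uniformly at random on $n=2rk$ nodes. If $p+1\le k/500$, then with probability at least $1-2e^{-k/70}$, no choice of $\tau,\gamma\ge0$ recovers $A$ from $\omega_V(A)$.*

The weights in (4) are too uneven to be used with noisy forecasts. Under an incoherence assumption, they can be replaced by well-scaled ones.

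**Assumption 1.** The matrix $A\in\mathcal D$ is nonzero, has rank at most $r$, and has at most $k$ nonzero entries per row. The diagonal entries of the orthogonal projector onto its range are at most $\lambda\le1$.

Set
$$\ell=\log(3n/\delta),\qquad q=\min(1,8\lambda\ell),\qquad s=\lceil15k\lambda\ell\rceil,$$
and suppose that $2s\le n$. Let $J$ contain each node independently with probability $q$. Independently, let $\Phi\in\mathbb R^{n\times m}$ have i.i.d. $\mathcal N(0,1/m)$ entries, where $m=\lceil C_1s\log(en)\rceil$. Define
$$\Psi=[\Phi,\ s^{-1/2}\mathbf 1],\qquad V=q^{-1/2}P_J\Psi,\qquad \omega(B)=\big(\Lambda BV,\ r^{-1/2}\operatorname{tr}B\big),\tag{5}$$
where $\Lambda=I-P_J+q^{-1/2}P_J$. This uses $O(k\lambda\log(n/\delta)\log n)$ test vectors.

**Theorem 4.** *There are absolute constants $C_1,C$ such that, under Assumption 1, the following holds. On an event $\mathcal G$ of probability at least $1-\delta$,*
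$$\|B-A\|_*\le C\sqrt r\,\|\omega(B)-\omega(A)\|_2\qquad\text{for all }B\in\mathcal D.\tag{6}$$
*On this event, if $A_{T+1}=A$, every minimizer $(\hat A,\hat W)$ of (2) with $\mathcal A=\mathcal D$ satisfies*
$$\|\hat A-A_{T+1}\|_*\le2C\sqrt r\,\|\hat W^\top\omega(A_T)-\omega(A_{T+1})\|_2+C^2rd\,(\tau+k\gamma).\tag{7}$$
*Moreover, $\mathbb E\big[\|\omega(A)\|_2^2\,\mathbb 1_{\mathcal G}\big]\le10\|A\|_F^2$.*

Inequality (6) plays the role of the restricted eigenvalue assumption on the graph in [1]: it converts an error on the features into an error on the links. The last assertion shows that this is not achieved by inflating the features.

## 4 Procedure and Examples

### 4.1 Reconstruction as a feasibility problem

In the noiseless case the smoothing parameters need no tuning. By Lemma 1 below, (3) with the features (1) is equivalent to the semidefinite feasibility problem
$$\text{find }B\succeq0\ \text{ with }\ B\ge0\ \text{ and }\ \omega_V(B)=\omega_V(A).$$
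Only an upper bound on the local rank is needed to draw $V$. With noisy forecasts, (7) applies even for $\tau=\gamma=0$, that is, to least squares over $\mathcal D$.

### 4.2 Models of graphs needing few node features

*Block models.* Let $A_t=Z_t\Theta_tZ_t^\top$, where $Z_t\ge0$ has one nonzero entry per row and $\Theta_t$ is doubly nonnegative with at most $\rho$ nonzero entries per row. Columns from the same community are proportional, and each neighborhood meets at most $\rho$ communities. Hence $\rho(A_t)\le\rho$. Theorem 1 applies at each time, however the communities change, provided they are independent of $V$.

*Overlapping communities.* Let $A=ZZ^\top$, where $Z$ is a $0/1$ membership matrix. Suppose that each node belongs to at most $h$ communities, each community has at most $b$ members, and $Z^\top Z\succeq\eta bI$. Assumption 1 holds with $k=hb$ and $\lambda=\min(1,h/(\eta b))$. Theorem 4 then uses $O(h^2\eta^{-1}\log(n/\delta)\log n)$ test vectors.

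### 4.3 Discussion

1. *Comparison with Gaussian measurements.* For $\sqrt n$ cliques of size $\sqrt n$, Proposition 1 uses $2n+1$ features. The same program needs order $n^{3/2}$ Gaussian measurements [6].
2. *Scope.* The results concern the passage from features to links. We give no new bound on the forecast error in (7), and the graph must be independent of the random test vectors.
3. *Bipartite graphs.* By Theorem 3(d), the gain does not extend to user–item graphs under the unweighted trace norm. Their co-purchase graphs do belong to $\mathcal D$.
4. *Open points.* We do not know whether $p^*$ equals $2\rho$ or $2\rho+1$. Nor do we know whether a bound like (6) holds with $\rho\operatorname{polylog}n$ well-scaled test vectors and no incoherence assumption.

## Appendix: Proofs of the main results

**Lemma 1.** *Let $A\in\mathcal D$, and suppose that $\omega(B)$ determines $\operatorname{tr}B$ and $\mathbf 1^\top B\mathbf 1$. For all $\tau,\gamma\ge0$, every $B\in\mathcal D$ with $\omega(B)=\omega(A)$ solves (3). If $\tau,\gamma>0$, there is no other solution.*

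*Proof.* A feasible $B$ satisfies
$$\|B\|_1\ge\mathbf 1^\top B\mathbf 1=\|A\|_1,\qquad\|B\|_*\ge\operatorname{tr}B=\|A\|_*.$$
The first inequality is an equality exactly when $B\ge0$. For the second, a singular value decomposition gives $\operatorname{tr}B=\sum_j\sigma_j\langle u_j,v_j\rangle$. Equality therefore holds exactly when $u_j=v_j$ for all $\sigma_j>0$, that is, when $B$ is symmetric positive semidefinite. $\square$

### A.1 Proof of Theorem 1

Write $A$ as the Gram matrix of vectors $u_1,\dots,u_n$ spanning $\mathbb R^r$, where $r=\operatorname{rank}A$. Put $w_j=M^{\xi_j}$. The first lemma is an isolation argument in the manner of [9].

**Lemma 2.** *With probability at least $1-\delta$, there is a set $L$ such that $(u_l)_{l\in L}$ is a basis and, for every $j\notin L$,*
$$w_ju_j=\sum_{l\in L}c_{jl}\,w_lu_l\qquad\text{with }|c_{jl}|\le1/M.$$

*Proof.* The case $r=0$ is trivial. For $|S|=r$, let $\operatorname{vol}(S)=|\det(w_lu_l)_{l\in S}|$. Define
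$$\alpha_j=\max_{S\not\ni j}\operatorname{vol}(S),\qquad\beta_j=\max_{S\ni j}\operatorname{vol}(S)/w_j,$$
with an empty maximum equal to zero. Neither number depends on $\xi_j$. Given the other weights, at most one value of $\xi_j$ satisfies
$$\alpha_j/M<w_j\beta_j\le\alpha_j.$$
So with probability at least $1-n/K\ge1-\delta$, this double inequality holds for no $j$.

On that event, let $L$ maximize the volume. For $j\notin L$ we have $w_j\beta_j\le\operatorname{vol}(L)=\alpha_j$, and hence $w_j\beta_j\le\operatorname{vol}(L)/M$. By Cramer's rule,
$$|c_{jl}|=\frac{\operatorname{vol}\big((L\setminus\{l\})\cup\{j\}\big)}{\operatorname{vol}(L)}\le\frac1M.\qquad\square$$

The second lemma is a quantitative form of the neighborliness of the moment curve.

**Lemma 3.** *Let $x\in\mathbb R^n$ satisfy $\sum_jx_jj^m=0$ for $0\le m\le2\rho$. Suppose that $x_j\ge-\eta$ outside a set $F$, where $\eta\ge0$ and $|F|\le\rho$. Then $\|x\|_\infty\le\Gamma\eta$, with $\Gamma=2n^{2\rho+1}$.*

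*Proof.* Let $f(t)=\prod_{l\in F}(t-l)^2$. Then $\sum_{j\notin F}f(j)x_j=0$, and $1\le f(j)\le n^{2\rho}$ for $j\notin F$. Hence
$$\sum_{j\notin F}f(j)|x_j|=2\sum_{j\notin F}f(j)\max(-x_j,0)\le\Gamma\eta.$$
This bounds the coordinates outside $F$.

For $l\in F$, use the polynomial $g(t)=f(t)/(t-l)^2$. It vanishes on $F\setminus\{l\}$, and it satisfies $g(l)\ge1$ and $0\le g(j)\le f(j)$ for $j\notin F$. From $\sum_jg(j)x_j=0$ we get $|x_l|\le\sum_{j\notin F}f(j)|x_j|\le\Gamma\eta$. $\square$

We work on the event of Lemma 2. By Lemma 1, it suffices to show that any $B\in\mathcal D$ with $\omega_V(B)=\omega_V(A)$ equals $A$. Set
$$D=\operatorname{diag}(w),\qquad\Delta=D(B-A)D,\qquad\theta=\|\Delta\|_\infty,\qquad\varepsilon=n/M\le1.$$
The matrix $\Delta$ is symmetric and has zero diagonal, and $\Delta_{ij}\ge0$ whenever $A_{ij}=0$. Since $(B-A)V=0$, each row of $\Delta$ satisfies the moment conditions of Lemma 3.

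The columns of $A$ indexed by $L$ are linearly independent. So each set $F_i=N(i)\cap L$ has at most $\rho$ elements. Also,
$$\Delta_{ij}\ge0\qquad\text{for all }i\text{ and all }j\in L\setminus F_i.\tag{8}$$

*Step 1: entries with both indices outside $L$.* For $j\notin L$, let $z_j=e_j-\sum_{l\in L}c_{jl}e_l$. Then $DADz_j=0$ and $\|z_j-e_j\|_1\le\varepsilon$. The matrix
$$G_{ij}=z_i^\top\Delta z_j=z_i^\top DBDz_j\qquad(i,j\notin L)$$
is therefore positive semidefinite, and
$$|G_{ij}-\Delta_{ij}|\le(2\varepsilon+\varepsilon^2)\theta\le3\varepsilon\theta.$$
Since $\Delta_{jj}=0$, we have $G_{jj}\le3\varepsilon\theta$. Semidefiniteness gives $|G_{ij}|\le3\varepsilon\theta$. Hence $|\Delta_{ij}|\le6\varepsilon\theta$ for $i,j\notin L$.

*Step 2: rows outside $L$.* Let $i\notin L$. By Step 1 and (8), $\Delta_{ij}\ge-6\varepsilon\theta$ for all $j\notin F_i$. Lemma 3 gives $|\Delta_{ij}|\le6\Gamma\varepsilon\theta$ for all $j$.

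*Step 3: rows in $L$.* Let $i\in L$. By Step 2, symmetry and (8), $\Delta_{ij}\ge-6\Gamma\varepsilon\theta$ for all $j\notin F_i$. Lemma 3 gives $|\Delta_{ij}|\le6\Gamma^2\varepsilon\theta$ for all $j$.

Altogether,
$$\theta\le6\Gamma^2\varepsilon\theta=\frac{24n^{4\rho+3}}M\,\theta=\frac{24}{25}\,\theta.$$
So $\theta=0$ and $B=A$. $\square$

### A.2 Proof of Theorem 2

**(a)** Fix $V$. We use the linear case of the van Kampen–Flores theorem: any set of $2\rho+1$ nodes supports a vector $x\ne0$ with $V^\top x=0$ that has at most $\rho$ positive and at most $\rho$ negative entries.

To see this, note that the solutions of $V^\top x=0$ supported on the set form a space of dimension at least two, whose unit sphere is connected. The unit vectors with at least $\rho+1$ positive entries form an open subset of this sphere. So do those with at least $\rho+1$ negative entries. These two subsets are disjoint and are exchanged by $x\mapsto-x$, so they cannot cover the sphere.

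Form $g=\lfloor n/(4\rho+2)\rfloor$ disjoint groups of nodes, each made of two sets $P,Q$ of size $2\rho+1$. Independently in each group, choose uniformly two disjoint $\rho$-sets $P_1,P_2\subset P$ and two disjoint $\rho$-sets $Q_1,Q_2\subset Q$. The number of configurations of a group is
$$\Big((2\rho+1)\binom{2\rho}\rho\Big)^2\le36^\rho.$$
Join every node of $P_c$ to every node of $Q_c$, for $c=1,2$. Let $A$ be the resulting adjacency matrix plus $(\rho+1)I$. It is nonnegative and positive definite, and $\rho(A)\le\rho$.

In group $a$, fix vectors $x$ on $P$ and $y$ on $Q$ as above, depending only on $V$. The matrix $H_a=xy^\top+yx^\top$ is nonzero, has zero diagonal and satisfies $H_aV=0$. Changing the sign of $y$ if needed, assume that $h_a=\mathbf 1^\top H_a\mathbf 1\ge0$.

Designate one configuration with
$$\{x>0\}\subset P_1,\quad\{x<0\}\subset P_2,\quad\{y<0\}\subset Q_1,\quad\{y>0\}\subset Q_2.$$
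In this configuration, all negative entries of $H_a$ lie on edges. Designate a second configuration by exchanging $Q_1$ and $Q_2$. In that one, all negative entries of $-H_a$ lie on edges.

With probability at least $1-2\exp(-36^{-\rho}g)$, some group $a$ takes its first configuration and some group $b$ takes its second. Necessarily $a\ne b$. Take $\Delta=H_a$ if $h_a=0$, and $\Delta=h_bH_a-h_aH_b$ otherwise. Then $\Delta\ne0$, $\omega_V(\Delta)=0$, and $A+t\Delta\in\mathcal D$ for small $t>0$. By Lemma 1, $A$ is not recovered.

This bound holds for every $V$. Averaging over $V$ and exchanging the two expectations gives a deterministic $A$ as claimed.

**(b)** Let $\mathcal O$ be the set of $n\times\rho$ matrices $U$ with $U_{ij}>0$ for $i\ge j$ and $U_{ij}=0$ otherwise. It is an open subset of a space of dimension $n\rho-\binom\rho2$. The map $U\mapsto UU^\top$ is injective on $\mathcal O$, and its values lie in $\mathcal D$ and have rank $\rho$.

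Fix $\omega$. Outside a null set, the polynomial map $U\mapsto\omega(UU^\top)$ has locally constant rank, smaller than $\dim\mathcal O$. By the constant rank theorem, in local coordinates it is a projection with fibers of positive dimension. The correctly decoded $U$ form a Borel set that meets each fiber at most once, so this set is null. By Fubini's theorem, almost every $U$ is decoded correctly with probability zero.

**(c)** By Tverberg's theorem [12], any $3p+4$ points of $\mathbb R^p$ can be split into four parts whose convex hulls have a common point. Applied to the rows of $V$, it gives probability vectors $a_1,\dots,a_4$ with disjoint supports and a common image $\mu=V^\top a_i$. Consider
$$A=(a_1+a_2)(a_1+a_2)^\top+(a_3+a_4)(a_3+a_4)^\top,$$
and let $B$ be obtained by exchanging $a_2$ and $a_3$. These matrices are distinct and have local rank one. They have the same diagonal and total weight $8$, and $AV=BV=2(a_1+\dots+a_4)\mu^\top$. $\square$

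### A.3 Proof of Proposition 1

For almost every $v$, the numbers $\langle u_c,v\rangle/\langle u_c,\mathbf 1\rangle$ are distinct. Let $y\in\mathbb R^n$ take this value on the support of $u_c$, and zero on the remaining nodes. Then $A(v-y)=0$.

We use an identity in the spirit of Korovkin's theorem on positive operators. For every symmetric $B$,
$$(v-y)^\top B(v-y)+\frac12\sum_{i,j}B_{ij}(y_i-y_j)^2=(v-2y)^\top Bv+\sum_iy_i^2(B\mathbf 1)_i .$$
The left side vanishes for $B=A$, and the right side depends only on the features.

Let $B\in\mathcal D$ have the same features as $A$. Both terms on the left are nonnegative, so both vanish. Hence $B$ has no entry between different communities. Its rows also vanish at nodes of degree zero. On community $c$, the Cauchy–Schwarz inequality gives
$$B_c\succeq\frac{(B_c\mathbf 1)(B_c\mathbf 1)^\top}{\mathbf 1^\top B_c\mathbf 1}=u_cu_c^\top .$$
So $B\succeq A$, and equality of the traces gives $B=A$. Lemma 1 concludes the proof. $\square$

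### A.4 Proof of Theorem 3

**(a)** The symmetric matrices $\Delta$ supported on one clique and satisfying $\Delta V=0$ form a space of dimension at least $\binom{k-p+1}2>k+1$. So some nonzero such $\Delta$ also has zero diagonal and zero sum. For small $t$, the matrix $A+t\Delta$ is nonnegative, feasible, and has the same $\ell_1$ norm as $A$.

**(b)** Write $A=ZZ^\top$, where $Z$ is the membership matrix. The same count gives a nonzero symmetric $r\times r$ matrix $S$ with $SZ^\top V=0$, zero diagonal and zero sum. For small $t$, the matrix $Z(I+tS)Z^\top$ is positive semidefinite, feasible, and has the same trace norm as $A$.

Parts (c) and (d) rest on the following lemma.

**Lemma 4.** *Let $E\subset\mathbb R^{2k}$ be a subspace containing $\mathbf 1$, of dimension $m\le k/500$. Let $\sigma$ be uniform among the sign vectors with zero sum. With probability at least $1-e^{-k/70}$, there is $x\perp E$ with $0\le\sigma_jx_j\le1$ for all $j$ and $\|x-\sigma\|_2^2<k/2$.*

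*Proof.* By linear programming duality,
$$h:=\min\Big\{\sum_j(1-\sigma_jx_j):\ x\perp E,\ 0\le\sigma_jx_j\le1\Big\}=\max_{f\in E}\sum_j\min(1,\sigma_jf_j).$$
Let $b(f)_j=1$ if $f_j>0$, and $b(f)_j=-1$ otherwise. The integral $\frac12\int_{-1}^1b(f-t\mathbf 1)_j\,dt$ equals $f_j$ clipped to $[-1,1]$. Its product with $\sigma_j$ is therefore at least $\min(1,\sigma_jf_j)$. Since $\mathbf 1\in E$, it follows that
$$h\le\max_{f\in E}\langle\sigma,b(f)\rangle.$$

The sets $\{f>0\}$ with $f\in E$ have VC dimension at most $m$. By Sauer's lemma, there are at most $(2ek/m)^m\le e^{0.016k}$ vectors $b(f)$. For each of them, Hoeffding's inequality for sampling without replacement gives $\mathbb P[\langle\sigma,b\rangle\ge k/2]\le e^{-k/32}$. So $h<k/2$ with probability at least $1-e^{-k/70}$. A minimizer $x$ satisfies $\|x-\sigma\|_2^2\le h$. $\square$

**(c)** Condition on the union of two of the cliques, and let $\sigma$ record how this union is split. The corresponding block of $A$ is $\frac12(\mathbf 1\mathbf 1^\top+\sigma\sigma^\top)$, which has trace norm $2k$.

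Apply Lemma 4 to the span of $\mathbf 1$ and the columns of $V$, restricted to these $2k$ nodes. Set $B=A-\frac12xx^\top$. Then $B\ge0$, $BV=AV$ and $B\mathbf 1=A\mathbf 1$, so $\|B\|_1=\|A\|_1$. The trace norm of the modified block is at most
$$k+\tfrac12\|\sigma\sigma^\top-xx^\top\|_*\le k+\tfrac12\|\sigma-x\|_2\big(\|\sigma\|_2+\|x\|_2\big)<2k.$$
Thus $B\ne A$ is feasible, and its penalty is no larger than that of $A$.

**(d)** Take two of the bipartite components. Condition on the union of their left sides and on the union of their right sides, and let $\sigma,\sigma'$ record the two splits. The off-diagonal block is $\frac12(\mathbf 1\mathbf 1^\top+\sigma\sigma'^\top)$.

Lemma 4 gives vectors $x$ and $x'$ on the two sides. The matrix $B=A-\frac12(xx'^\top+x'x^\top)$ is nonnegative and satisfies $\omega_V(B)=\omega_V(A)$. Moreover,
$$\|\sigma\sigma'^\top-xx'^\top\|_*\le\|\sigma-x\|_2\|\sigma'\|_2+\|x\|_2\|\sigma'-x'\|_2<2k.$$
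As in (c), the trace norm of the off-diagonal block decreases. The trace norm of a symmetric bipartite matrix is twice that of its off-diagonal block. So $\|B\|_*<\|A\|_*$, while $\|B\|_1=\|A\|_1$. $\square$

### A.5 Proof of Theorem 4

The proof combines robust nonnegative recovery, as in [13], with Nyström sampling, as in [14].

Let the columns of $U$ form an orthonormal basis of the range of $A$. If $a$ is a nonzero column of $A$ with support $S$, then
$$\|a\|_2^2=a^\top UU^\top a\le\operatorname{tr}(P_SUU^\top)\|a\|_2^2\le k\lambda\|a\|_2^2.$$
So $k\lambda\ge1$, and $s\ge\ell$. Let $\mathcal G$ be the intersection of the following three events.

1. *$U^\top P_JU\succeq(q/2)I$.* This is trivial if $q=1$. Otherwise, the left side is a sum of independent positive semidefinite matrices of norm at most $\lambda$, with mean $qI$. By the matrix Chernoff bound [15, Theorem 1.1], the event fails with probability at most $ne^{-q/(8\lambda)}=ne^{-\ell}$.

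2. *Every row of $AP_J$ has at most $s$ nonzero entries.* By the exponential Markov inequality, this fails with probability at most $n\exp((e-1)kq-s)\le ne^{-\ell}$.

3. *$\Phi^\top$ has restricted isometry constant at most $1/2$ at order $2s$.* For $C_1$ large enough, this fails with probability at most $e^{-\ell}$ [16, Theorem 9.2].

Thus $\mathbb P(\mathcal G)\ge1-\delta$. By [16, Theorems 6.13 and 4.25], the third event implies that, for every $s$-sparse $a$ and every $b$,
$$\|b-a\|_2\le c_1s^{-1/2}\big(\|b\|_1-\|a\|_1\big)+c_2\|\Phi^\top(b-a)\|_2,$$
with absolute constants $c_1,c_2$. If $a,b\ge0$, the difference of the $\ell_1$ norms equals $\mathbf 1^\top(b-a)$. In that case $\|b-a\|_2\le C_0\|\Psi^\top(b-a)\|_2$, with $C_0=c_1+c_2$.

*Proof of (6).* Let $B\in\mathcal D$, $\Delta=B-A$ and $u=\|\omega(\Delta)\|_2$. Apply the last inequality to corresponding rows of $AP_J$ and $BP_J$. Summing the squares over all rows, and then over the rows in $J$, gives
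$$\|\Delta P_J\|_F\le C_0\sqrt q\,u,\qquad\|P_J\Delta P_J\|_F\le C_0q\,u.\tag{9}$$

Let $\Pi=P_JU(U^\top P_JU)^{-1}U^\top$. It has rank at most $r$ and satisfies $A\Pi=A$, $\Pi=P_J\Pi$ and $\|\Pi\|_{\rm op}^2\le2/q$. Hence $\Delta=R+H$, where
$$R=(I-\Pi)^\top B(I-\Pi)\succeq0,\qquad H=\Pi^\top\Delta+\Delta\Pi-\Pi^\top\Delta\Pi.$$
Each term of $H$ has rank at most $r$, so (9) gives
$$\|H\|_*\le(2\sqrt2+2)C_0\sqrt r\,u\le5C_0\sqrt r\,u.$$
Also $\|R\|_*=\operatorname{tr}\Delta-\operatorname{tr}H\le\sqrt r\,u+\|H\|_*$. This proves (6) with $C=1+10C_0$.

*Proof of (7).* Take $B=\hat A$, and let $\zeta=\|\hat W^\top\omega(A_T)-\omega(A)\|_2$. Since $\|\operatorname{sign}A\|_{\rm op}\le k$,
$$\|A\|_1-\|\hat A\|_1\le-\langle\operatorname{sign}A,\Delta\rangle\le k\|\Delta\|_*.$$
Comparing the values of (2) at $(\hat A,\hat W)$ and at $(A,\hat W)$ gives
$$u^2\le2u\zeta+d(\tau+k\gamma)\|\Delta\|_*.$$
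By (6), $u\le2\zeta+C\sqrt r\,d(\tau+k\gamma)$. A second use of (6) gives (7).

*Normalization.* On $\mathcal G$, every $s$-sparse $a$ satisfies $\|\Psi^\top a\|_2^2\le3\|a\|_2^2$. Since $(\operatorname{tr}A)^2\le r\|A\|_F^2$, we obtain
$$\|\omega(A)\|_2^2\,\mathbb 1_{\mathcal G}\le\|A\|_F^2+3q^{-1}\|AP_J\|_F^2+3q^{-2}\|P_JAP_J\|_F^2 .$$
The right side has expectation at most $7\|A\|_F^2+3q^{-1}\sum_iA_{ii}^2$. Finally,
$$A_{ii}^2=\langle UU^\top e_i,Ae_i\rangle^2\le\lambda\|Ae_i\|_2^2$$
and $\lambda\le q$, so this expectation is at most $10\|A\|_F^2$. $\square$
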